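# Global Controllability of Complete Bracket-Generating Driftless Systems by a Linear Space of Controls of Dimension O(n)

Claude

*Autonomous unpublished manuscript*

**Summary.** – *We consider a smooth driftless control system on a connected $n$-dimensional manifold, whose solutions do not blow up and whose vector fields are bracket generating. We prove that one linear space of smooth controls, of dimension at most $3n+\lfloor\log_2 n\rfloor+4$, suffices to steer every point to every other point in time $1$. The manifold need not be compact, and the bound depends neither on the number of inputs nor on the length of the brackets. Under a uniformity condition on the vector fields the same bound holds, with integrable controls, in the presence of a bounded drift. For Carnot groups we find the least dimension: it is $n+1$ in corank one and $n$ otherwise. Examples show that every finite-dimensional space may fail if the system is incomplete, if there is an unbounded drift, or if the controls must be piecewise analytic.*

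## 1. – Introduction.

Let $M$ be a connected smooth manifold without boundary, of dimension $n\ge1$. We study the control system

$$\dot x(t)=\sum_{j=1}^m u_j(t)X_j(x(t))\qquad\text{for a.a. }t\in[0,1],\tag{1}$$

where $u\in L^1=L^1([0,1],\mathbb R^m)$ and the $C^\infty$ vector fields $X_1,\dots,X_m$ are subject to two conditions:

(h₁) for every $u\in L^1$ and every initial point, the solution of (1) exists on $[0,1]$;

(h₂) the $X_j$ and their iterated Lie brackets span $T_xM$ at every $x\in M$.

The completeness condition (h₁) holds if $M$ is compact, or if $M=\mathbb R^n$ and the fields grow at most linearly. We write $P_t(u)x$ for the value at time $t$ of the solution starting at $x$, and $P(u)=P_1(u)$. For a set $V$ of controls, $P(V)x=\{P(u)x:u\in V\}$. A linear space $V\subset L^1$ will be called *controlling* if $P(V)x=M$ for every $x\in M$. By the Chow–Rashevskii theorem, $L^1$ is controlling. By Sard's theorem, no space of dimension less than $n$ is.

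Nistri [11], continuing [4] and [10], solves boundary value control problems $\dot x=f(t,x,u)$, $l(x,u)=w\in\mathbb R^k$, in the span $U_p$ of the first $p\ge k-n$ elements of a Schauder basis, and builds a direct method of optimization on these spaces. For the two-point operator $l=(x(0),x(1))$ the number $k-n$ equals $n$. His results require a priori bounds along a homotopy and a nonzero topological degree, and these do not follow from controllability. We ask how much of the dimension count survives without them.

**Dimension Problem (DP).** *Do (h₁)-(h₂) imply that there is a finite-dimensional controlling space? Can its dimension be bounded in terms of $n$ alone?*

On a compact manifold, a covering argument gives a finite dimension that depends on the system. The closest result for noncompact manifolds is due to Lerario, Rizzi and Tiberio [8, Proposition K]: a Carnot group has a controlling space spanned by $n+1$ controls, which can be taken in any dense subset of $L^2$. In that setting, dilations turn local surjectivity into global surjectivity. In general there are no dilations, and the number of switchings needed to join two points can be unbounded (Example 2). We know of no earlier answer to either question under (h₁)-(h₂) alone.

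We answer both questions affirmatively. In Section 2 we find a space of dimension at most $n+1$ whose reachable sets are dense for a dense set of initial points (Theorem 1). The proof is a continuation argument that needs no a priori bound. If the bound holds, a symmetry makes the degree odd and produces a solution. If it fails, arbitrarily large controls of the space return the system to a fixed compact set, and a bounded correction of such a control is an arbitrarily small change of the space.

In Section 3 we find an affine space of dimension at most $n+\lfloor\log_2n\rfloor+1$ whose reachable sets all have interior points (Theorem 2). In Section 4 we combine the two and obtain a controlling space of dimension at most

$$N(n)=3n+\lfloor\log_2n\rfloor+4$$

(Theorem 3). We then apply this to the direct method and, under a uniformity condition, extend it to bounded drifts (Theorem 4). Section 5 determines the least dimension for Carnot groups and contains the counterexamples. The best bound in (DP) lies between $n+1$ and $N(n)$ for $n\ge3$; we do not determine it.

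Controls are extended by zero outside $[0,1]$, and $\|\cdot\|$ is the $L^1$ norm. By $\mathcal E$ we denote the Fréchet space of $C^\infty$ maps $\mathbb R\to\mathbb R^m$ supported in $[0,1]$. For $0<\tau<1$ put

$$(u*v)(t)=2u(2t)+2v(2t-1),\qquad \bar u(t)=-u(1-t),\qquad u^\tau(t)=\tau^{-1}u(t/\tau).$$

These operations are linear (the first in the pair $(u,v)$) and preserve $\mathcal E$. They satisfy

$$P(u*v)=P(v)P(u),\qquad P(\bar u)=P(u)^{-1},\qquad P(v+u^\tau)=P(v)P(u)\ \text{ if } v=0\text{ on }[0,\tau].\tag{2}$$

Three classical facts will be used.

(F1) The map $(u,x)\mapsto P(u)x$ is $C^\infty$ on $L^1\times M$.

(F2) Any two points are joined by a composition of flows $e^{sX_j}$, and hence by a control in $\mathcal E$. The infimum of $\|u\|$ over the controls joining $x$ to $y$ is continuous in $(x,y)$ (Chow–Rashevskii; see [6, Section 2]).

(F3) Let $\mathcal H$ be a separable Hilbert space and $Y,Y'$ finite-dimensional manifolds. Let $\Gamma$ be a $C^\infty$ map from an open subset of $\mathcal H\times Y$ to $Y'$, transversal to a submanifold $S$. Then $\Gamma(a,\cdot)$ is transversal to $S$, where it is defined, for a residual set of $a\in\mathcal H$ (see [1]).

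Unless otherwise stated, (h₁)-(h₂) are assumed throughout.

## 2. – Dense reachable sets.

We begin with a continuation principle for coincidences. For $M=\mathbb R^n$ it is the Leray–Schauder alternative combined with Borsuk's theorem on odd maps. Antipodal theorems for maps into manifolds go back to [2].

LEMMA 1. – *Let $B=\{b\in\mathbb R^n:|b|\le R\}$ and let $\Delta$ be the diagonal of $M\times M$. Let $\Theta:[0,1]\times B\to M\times M$ be continuous, with*

$$\Theta(0,b)=(f(b),f(-b))$$

*for a smooth map $f:B\to M$. Then $\Theta(\lambda,b)\in\Delta$ for some $(\lambda,b)$ such that $\lambda=1$ or $|b|=R$.*

PROOF. – Suppose not. The diagonal is a closed submanifold of codimension $n$. A continuous map $B\to M\times M$ which avoids $\Delta$ on $\partial B$ therefore has an intersection number mod $2$ with $\Delta$. This number is invariant under homotopies of such maps, and for a smooth transversal map it is the parity of the preimage of $\Delta$ (see [5]). It vanishes for $\Theta(1,\cdot)$, hence also for $\Theta(0,\cdot)$. We show that for $\Theta(0,\cdot)$ it is odd.

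Embed $M$ as a closed submanifold of some $\mathbb R^L$, and let $\pi$ be the nearest point retraction of a tubular neighborhood. For small $L\times n$ matrices $A$ put

$$f_A(b)=\pi(f(b)+Ab),\qquad \Theta_A(b)=(f_A(b),f_A(-b)).$$

These maps avoid $\Delta$ on $\partial B$ and have the same intersection number as $\Theta(0,\cdot)$.

Suppose that $b\neq0$ and $f_A(b)=f_A(-b)=z$. The derivatives of the two components of $\Theta_A(b)$ with respect to $A$, in a direction $A'$, differ by

$$(d\pi_p+d\pi_{p'})A'b,\qquad\text{where } p=f(b)+Ab,\quad p'=f(-b)-Ab.$$

Both $p$ and $p'$ lie within $|Ab|$ of $z$, and $z$ stays in a compact set. So for small $A$ the restriction of $d\pi_p+d\pi_{p'}$ to $T_zM$ is close to twice the identity. Since $A'b$ is arbitrary, the map $(A,b)\mapsto\Theta_A(b)$ is transversal to $\Delta$ for $b\ne0$.

At $b=0$, the map $\Theta_A$ is transversal to $\Delta$ exactly when $df_A(0)=df(0)+d\pi_{f(0)}A$ is invertible. This holds for an open dense set of $A$.

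By (F3), some $\Theta_A$ is transversal to $\Delta$ on all of $B$. The finite set $\Theta_A^{-1}(\Delta)$ contains $0$ and is invariant under $b\mapsto-b$. Its cardinality is odd, a contradiction. ■

To $\mathbf v=(v_0,\dots,v_n)\in(L^1)^{n+1}$ we associate two linear maps of $(\rho,b)\in\mathbb R\times\mathbb R^n$:

$$J_{\mathbf v}(\rho,b)=\rho v_0+\sum_{i=1}^nb_iv_i,\qquad \Lambda_{\mathbf v}(\rho,b)=J_{\mathbf v}(\rho,b)*\overline{J_{\mathbf v}(\rho,-b)}.$$

The image $W_{\mathbf v}$ of $\Lambda_{\mathbf v}$ is a linear space of dimension at most $n+1$. By (2),

$$P(\Lambda_{\mathbf v}(\rho,b))x=y\iff P(J_{\mathbf v}(\rho,b))x=P(J_{\mathbf v}(\rho,-b))y.\tag{3}$$

The two halves of a large element of $W_{\mathbf v}$ can be corrected independently by a small change of $\mathbf v$. Given $R>0$, a unit vector $\beta\in\mathbb R^n$ and controls $w_+,w_-$, define $\mathbf v'$ by

$$v_0'=v_0+\frac{w_++w_-}{2R},\qquad v_i'=v_i+\beta_i\,\frac{w_+-w_-}{2R}\quad(1\le i\le n).\tag{4}$$

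Then

$$J_{\mathbf v'}(R,\pm R\beta)=J_{\mathbf v}(R,\pm R\beta)+w_\pm.\tag{5}$$

THEOREM 1. – *Assume (h₁)-(h₂), and let $D\subset M$ be countable. For a residual set of $\mathbf v\in\mathcal E^{n+1}$, the set $P(W_{\mathbf v})x$ is dense in $M$ for every $x\in D$.*

PROOF. – For $x\in M$ and a nonempty open set $O\subset M$, let

$$\mathcal G(x,O)=\{\mathbf v\in\mathcal E^{n+1}:P(W_{\mathbf v})x\cap O\ne\emptyset\}.$$

This set is open by (F1). It suffices to prove that it is dense: we then let $x$ run through $D$ and $O$ through a countable base, and apply Baire's theorem.

Controls vanishing near $t=0$ are dense in $\mathcal E$, since $u((t-\tau)/(1-\tau))\to u(t)$ in $\mathcal E$ as $\tau\to0$. So it is enough to approximate a tuple $\mathbf v\notin\mathcal G(x,O)$ all of whose entries vanish on some interval $[0,\tau]$.

Fix $y\in O$ and, by (F2), a control $w\in\mathcal E$ with $P(w)y=x$. The path

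$$\gamma(\lambda)=P((1-\lambda)w)y,\qquad 0\le\lambda\le1,\tag{6}$$

goes from $x$ to $y$. For $R>0$ apply Lemma 1 to

$$\Theta(\lambda,b)=\big(P(J_{\mathbf v}(R,b))x,\;P(J_{\mathbf v}(R,-b))\gamma(\lambda)\big),\qquad |b|\le R.$$

By (3), a coincidence with $\lambda=1$ would put $\mathbf v$ in $\mathcal G(x,O)$. Hence for every $R$ there are $\lambda\in[0,1]$ and a unit vector $\beta$ such that

$$P(J_{\mathbf v}(R,R\beta))x=P(J_{\mathbf v}(R,-R\beta))\gamma(\lambda).$$

Define $\mathbf v'$ by (4), with $w_+=0$ and $w_-=(1-\lambda)w^\tau$. From (5) and the last identity in (2),

$$P(J_{\mathbf v'}(R,-R\beta))y=P(J_{\mathbf v}(R,-R\beta))\gamma(\lambda)=P(J_{\mathbf v'}(R,R\beta))x.$$

Thus $\mathbf v'\in\mathcal G(x,O)$ by (3). Each $v_i'-v_i$ is the fixed control $w^\tau$ multiplied by a number of modulus at most $1/(2R)$. Therefore $\mathbf v'\to\mathbf v$ in $\mathcal E^{n+1}$ as $R\to\infty$. ■

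## 3. – Reachable sets with interior points.

A control $u$ is *regular at $x$* if the derivative of $P(\cdot)x$ at $u$ is onto. This derivative is

$$\eta\longmapsto d(P(u))_x\int_0^1\sum_{j=1}^m\eta_j(t)\,\big(P_t(u)^*X_j\big)(x)\,dt,$$

where the star denotes pull-back. So $u$ is regular at $x$ if and only if the vectors $(P_t(u)^*X_j)(x)$, with $t\in[0,1]$ and $1\le j\le m$, span $T_xM$.

Controls that are regular at all points are known from the work of Coron [3] and Sontag [12]. We include a proof because it will be adapted in Section 4.

LEMMA 2. – *A residual set of controls in $\mathcal E$ is regular at every point of $M$.*

PROOF. – For compact $K\subset M$, the controls regular at all points of $K$ form an open set. It suffices to show that this set is dense.

Choose $s$ so that the brackets of length at most $s$ span $T_xM$ for all $x\in K$. For a word $I=(j_1,\dots,j_k)$ with $0\le k<s$, put

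$$g_I^\varepsilon=e^{\varepsilon X_{j_k}}\circ\dots\circ e^{\varepsilon X_{j_1}}.$$

The bracket $[X_{j_1},[\dots,[X_{j_k},X_j]\dots]]$ is the derivative $\partial_{t_1}\cdots\partial_{t_k}$ at the origin of $(e^{t_kX_{j_k}}\circ\dots\circ e^{t_1X_{j_1}})^*X_j$. It is therefore the uniform limit on $K$ of the corresponding difference quotients with step $\varepsilon$. These quotients are linear combinations of the fields $(g_{I'}^\varepsilon)^*X_j$, where $I'$ is a subword of $I$. Hence, for all small $\varepsilon>0$, the fields $(g_I^\varepsilon)^*X_j$ span $T_xM$ at every $x\in K$.

Take $w_I\in\mathcal E$ with $P(\varepsilon w_I)=g_I^\varepsilon$ for all $\varepsilon$, and let $w$ be a concatenation of the finitely many controls $w_I*\overline{w_I}$. Every $g_I^\varepsilon$ occurs among the maps $P_t(\varepsilon w)$. If $u\in\mathcal E$ vanishes on $[0,\tau]$, it follows that $u+\varepsilon w^\tau$ is regular on $K$ for all small $\varepsilon>0$. Such controls $u$ are dense in $\mathcal E$. ■

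Borrowing a word from Gromov, we call *spray* a $C^\infty$ map $(a,x)\mapsto h(a)x$ from $\ell^2\times M$ to $M$ such that, for every $x$, we have $h(0)x=x$ and the linear map

$$a\longmapsto Z^h_a(x)=\frac{d}{ds}\Big|_{s=0}h(sa)x$$

is onto $T_xM$.

With $n$ generic parameters one obtains rank $n$ outside a set of positive codimension. The next proof shows that each further parameter doubles this codimension.

LEMMA 3. – *Let $p=n+\lfloor\log_2n\rfloor+1$ and let $h_1,\dots,h_p$ be sprays. There are $a_1,\dots,a_p\in\ell^2$ such that, for every $x\in M$, the map*

$$\mathbb R^p\ni c\longmapsto h_1(c_1a_1)\circ\dots\circ h_p(c_pa_p)\,x$$

*has rank $n$ at some point.*

PROOF. – Call a subset of $M$ *$k$-thin* if it lies in a countable union of embedded submanifolds of codimension at least $k$. For $k>n$ such a set is empty.

*Step 1.* The map

$$(a_1,\dots,a_n,x)\longmapsto\big(Z^{h_1}_{a_1}(x),\dots,Z^{h_n}_{a_n}(x)\big)$$

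is a submersion into the Whitney sum of $n$ copies of $TM$. The linearly dependent $n$-tuples form finitely many submanifolds of positive codimension, one for each rank. By (F3), for a residual set of $(a_1,\dots,a_n)$, the set $\Sigma_0$ of points where these $n$ vectors are dependent is $1$-thin. Fix such a choice.

*Step 2.* Let $h$ be a spray and let $\Sigma$ be $k$-thin. We claim that, for a residual set of $a$, the set

$$\Sigma'=\{x:\ h(sa)x\in\Sigma\text{ for all }s\in\mathbb R\}$$

is $2k$-thin.

Write $\Sigma\subset\bigcup_iS_i$ with $\operatorname{codim}S_i\ge k$. Each $TS_i$ is a submanifold of $TM$ of codimension at least $2k$. Define

$$\Gamma_s(a,x)=\frac{d}{ds}\,h(sa)x\in TM,$$

and let $\Omega_s\subset\ell^2\times M$ be the open set where $\Gamma_s$ is a submersion. Since $h$ is a spray, $\Gamma_0$ is a submersion everywhere. So each $(a,x)$ belongs to $\Omega_s$ for all sufficiently small $s$.

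By (F3), for a residual set of $a$, all the sets

$$S_{i,s}=\{x:\ (a,x)\in\Omega_s,\ \Gamma_s(a,x)\in TS_i\},\qquad s\in\mathbb Q,$$

are submanifolds of codimension at least $2k$, possibly empty. Fix such an $a$, let $x\in\Sigma'$, and choose $\delta>0$ with $(a,x)\in\Omega_s$ for $0\le s\le\delta$.

Each $S_i$ is a countable union of compact sets. By Baire's theorem, the curve $s\mapsto h(sa)x$ lies in a single $S_i$ on some open subinterval of $[0,\delta]$. It is tangent to $S_i$ there, so $x\in S_{i,s}$ for any rational $s$ in that subinterval. This proves the claim.

*Step 3.* Put $r=p-n$, so that $2^r>n$. By Step 2 we can choose $a_{n+1},\dots,a_p$ successively so that

$$\Sigma_i=\{x:\ h_{n+i}(sa_{n+i})x\in\Sigma_{i-1}\text{ for all }s\}$$

is $2^i$-thin for $1\le i\le r$. In particular $\Sigma_r=\emptyset$.

Given $x$, there is thus $c_p$ with $h_p(c_pa_p)x\notin\Sigma_{r-1}$. Continuing, we find $c_{p-1},\dots,c_{n+1}$ such that

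$$z=h_{n+1}(c_{n+1}a_{n+1})\circ\dots\circ h_p(c_pa_p)x\notin\Sigma_0.$$

At $c_1=\dots=c_n=0$, the first $n$ partial derivatives of the map in the statement are the independent vectors $Z^{h_i}_{a_i}(z)$. ■

THEOREM 2. – *Assume (h₁)-(h₂). There is an affine subspace $\mathcal A\subset\mathcal E$, of dimension at most $n+\lfloor\log_2n\rfloor+1$, such that $P(\mathcal A)x$ has nonempty interior for every $x\in M$.*

PROOF. – Choose $\phi_1,\phi_2,\ldots\in\mathcal E$ with span dense in $L^1$ and with $\|\phi_i\|_{C^i}\le2^{-i}$. Then $\iota a=\sum_i a^{(i)}\phi_i$, where $a^{(i)}$ are the coordinates of $a$, defines a continuous linear map $\iota:\ell^2\to\mathcal E$ with range dense in $L^1$. If $u_0$ is given by Lemma 2, then

$$h(a)=P(u_0)^{-1}P(u_0+\iota a)=P\big((u_0+\iota a)*\overline{u_0}\big)$$

is a spray. Apply Lemma 3 with $h_1=\dots=h_p=h$. By (2), the composition in that lemma equals $P(\alpha(c))$ for an affine map $\alpha:\mathbb R^p\to\mathcal E$. Take $\mathcal A=\alpha(\mathbb R^p)$. ■

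## 4. – Solution of the dimension problem (DP).

THEOREM 3. – *Assume (h₁)-(h₂).*

(a) *There is a controlling space $V\subset\mathcal E$ with $\dim V\le 3n+\lfloor\log_2n\rfloor+4$.*

(b) *For each $x_0\in M$ there is a linear space $V_0\subset\mathcal E$ with $P(V_0)x_0=M$ and $\dim V_0\le2n+\lfloor\log_2n\rfloor+3$.*

PROOF. – Let $D$ be a countable dense subset of $M$, containing $x_0$ in case (b). Let $W=W_{\mathbf v}$ be given by Theorem 1.

(a) Two independently controlled copies of (1) form a system on $M\times M$ which satisfies (h₁)-(h₂). Theorem 2 gives an affine subspace $\mathcal A\subset\mathcal E\times\mathcal E$ such that, for all $x,y\in M$, the set

$$\{(P(\alpha)x,P(\alpha')y):(\alpha,\alpha')\in\mathcal A\}$$

contains a product $O\times O'$ of nonempty open sets. The linear span $\widehat{\mathcal A}$ of $\mathcal A$ has dimension at most $2n+\lfloor\log_2n\rfloor+3$. Put

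$$V=\{(\alpha*u)*\overline{\alpha'}:\ (\alpha,\alpha')\in\widehat{\mathcal A},\ u\in W\}.$$

This is a linear image of $\widehat{\mathcal A}\times W$, so $\dim V\le N(n)$.

Given $x$ and $y$, take $O,O'$ as above and pick $x'\in D\cap O$. There is $u\in W$ with $y'=P(u)x'\in O'$. There is then $(\alpha,\alpha')\in\mathcal A$ with $P(\alpha)x=x'$ and $P(\alpha')y=y'$. By (2), the control $(\alpha*u)*\overline{\alpha'}$ steers $x$ to $y$.

(b) Apply Theorem 2 to (1) itself, and let $V_0=\{u*\bar\alpha:u\in W,\ \alpha\in\operatorname{span}\mathcal A\}$. For every $y$, the dense set $P(W)x_0$ meets $P(\mathcal A)y$, so $y\in P(V_0)x_0$. ■

REMARK 1. – Conditions (h₁)-(h₂) pass to the universal covering of $M$. Applying Theorem 3 there, we obtain a space of dimension at most $N(n)$ whose trajectories represent every homotopy class of paths between every two points of $M$.

REMARK 2. – The objects $\mathbf v$, $u_0$ and $a_i$ were chosen successively in residual sets. Hence a single space $V$ can serve any given countable family of systems satisfying (h₁)-(h₂) with the same $n$ and $m$.

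For analytic data linear in the control, and without the bound on the controls imposed in [11], the direct method becomes exact on one finite-dimensional space.

COROLLARY 1. – *Let $M=\mathbb R^n$ and let the $X_j$ be real analytic and satisfy (h₁); condition (h₂) is not required. Fix $x(0)=x_0$ and let*

$$l(x,u)=\int_0^1\kappa(x)u\,dt+g(x(1))\in\mathbb R^q,\qquad C(x,u)=\int_0^1\kappa_0(x)u\,dt+g_0(x(1))\in\mathbb R,$$

*where $\kappa,\kappa_0$ are analytic matrix functions and $g,g_0$ are arbitrary. Put $\nu=n+q+1$. There is a linear space $V_0\subset\mathcal E$, of dimension at most $2\nu+\lfloor\log_2\nu\rfloor+3$, on which $(l,C)$ takes every value that it takes on $L^1$. In particular, for every $w\in\mathbb R^q$, the infimum of $C$ subject to $l=w$ is the same over $V_0$ as over $L^1$.*

PROOF. – Adjoin the $q+1$ integrals as state variables. This gives an analytic driftless system on $\mathbb R^\nu$ satisfying (h₁). By Nagano's theorem [9], $\mathbb R^\nu$ is partitioned into connected immersed submanifolds whose tangent spaces are spanned by the fields and their brackets. By local existence on each of them and uniqueness in $\mathbb R^\nu$, every trajectory is a trajectory of the system restricted to one of them. So the one through $(x_0,0)$ satisfies (h₁)-(h₂). If it is a point there is nothing to prove. Otherwise apply Theorem 3(b) to it. ■

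We turn to the system with drift

$$\dot x(t)=X_0(t,x(t))+\sum_{j=1}^mu_j(t)X_j(x(t)),\tag{7}$$

where $X_0$ is $C^\infty$ on $[0,1]\times M$. Formula (4) allows corrections of size $o(R)$, and not only bounded ones. This is enough to absorb a bounded drift under the following condition.

(h₃) $M$ carries a complete Riemannian metric in which $X_1,\dots,X_m$ have bounded covariant derivatives. Moreover, for every $\varepsilon>0$ there is $\delta>0$ such that any two points at distance less than $\delta$ are joined by a trajectory of (1) with $\|u\|<\varepsilon$.

By (F2), this holds for bracket-generating left-invariant fields on a connected Lie group. It also holds for bracket-generating fields lifted from a compact manifold to a covering, such as periodic fields on $\mathbb R^n$.

THEOREM 4. – *Assume (h₂)-(h₃), and let $X_0$ be bounded in the metric of (h₃). There is a linear space $V\subset L^1$, with $\dim V\le N(n)$, by which (7) can be steered from any point at time $0$ to any point at time $1$.*

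PROOF. – The fields grow at most linearly with the distance, so solutions do not blow up. Denote by $Q_t(u)$ the flow of (7), and put $Q(u)=Q_1(u)$. Fact (F1) and the criterion for regularity hold with $Q$ in place of $P$. Restricting (7) to a subinterval rescaled to $[0,1]$, or reversing time, gives a system of the same kind and acts linearly on the controls.

We shall use impulses. Suppose that a control $w$ is compressed, as in the definition of $w^\sigma$, into an interval of length $\sigma$ and added to $u\in L^1$. When that interval is rescaled to $[0,1]$, the control tends to $w$ in $L^1$ and the drift tends to $0$ in $C^1_{\rm loc}$ as $\sigma\to0$. Hence the rescaled flow tends to $P_t(w)$ in $C^1_{\rm loc}$.

*Step 1: Theorem 1 holds for (7), with $L^1$ in place of $\mathcal E$.* Define the open set $\mathcal G(x,O)\subset(L^1)^{n+1}$ using $Q$. Let $\mathbf v\notin\mathcal G(x,O)$, and take $y,w,\gamma$ as in (6).

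Consider the system with drift $\lambda X_0$ and control $\Lambda_{\mathbf v}(R,b)$. Let $\Theta(\lambda,b)$ be the pair of values at time $1/2$ of its solution equal to $x$ at time $0$ and of its solution equal to $\gamma(\lambda)$ at time $1$. Lemma 1 applies with $f(b)=P(J_{\mathbf v}(R,b))x$, and a coincidence with $\lambda=1$ is excluded. So for each $R$ there are $\lambda$, a unit vector $\beta$, and a solution $\xi$ from $x$ to $\gamma(\lambda)$ with drift $\lambda X_0$ and control $u=\Lambda_{\mathbf v}(R,R\beta)$. Here $\|u\|\le CR$, with $C$ depending only on $\mathbf v$.

Choose $0=t_0<\dots<t_\mu=1$, with $\mu\le(C+1)R+1$, such that

$$\int_{t_{k-1}}^{t_k}(|u|+R)\,dt\le1\qquad(1\le k\le\mu).$$

For $t\in[t_{k-1},t_k]$, let $\Phi_t$ be the flow of (1) with control $u$ from time $t$ to time $t_k$. By (h₃) and Gronwall's inequality, $|d\Phi_t|\le C_1$ with $C_1$ independent of $R$ and $k$. Thus the curve $t\mapsto\Phi_t(\xi(t))$ has speed at most $C_2=C_1\sup|X_0|$. It follows that $\xi(t_k)$ lies within $C_2/R$ of $\Phi_{t_{k-1}}(\xi(t_{k-1}))$.

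Let $z_k$ be the value at $t_k$ of the solution of (7), with control $u$, that equals $\xi(t_{k-1})$ at $t_{k-1}$. The same estimate applies to it, so $z_k$ lies within $2C_2/R$ of $\xi(t_k)$. By (h₃) there are controls $w_k$ with

$$P(w_k)z_k=\xi(t_k),\qquad \|w_k\|\le\varepsilon(R),$$

where $\varepsilon(R)\to0$ as $R\to\infty$. Replace $w_\mu$ by $w_\mu*\overline{(1-\lambda)w}$, so that $P(w_\mu)z_\mu=y$.

Let $\omega$ be the sum of the $w_k$, compressed into the intervals $[t_k-\sigma,t_k]$. For fixed $R$ we have $Q(u+\omega)x\to y$ as $\sigma\to0$. Fix $\sigma$ with $Q(u+\omega)x\in O$. Note that

$$\|\omega\|\le\mu\,\varepsilon(R)+\|w\|=o(R).$$

Write $\omega=w_+*\overline{w_-}$, so that $\|w_+\|+\|w_-\|=\|\omega\|$, and define $\mathbf v'$ by (4). By (5), $\Lambda_{\mathbf v'}(R,R\beta)=u+\omega$, whence $\mathbf v'\in\mathcal G(x,O)$. Moreover $\mathbf v'\to\mathbf v$ in $(L^1)^{n+1}$ as $R\to\infty$. Baire's theorem concludes as before.

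*Step 2: Theorem 2 holds for (7), with $L^1$ in place of $\mathcal E$.* Take $K$, $w$ and a small $\varepsilon$ as in the proof of Lemma 2. For any $u\in L^1$, the convergence of impulses shows that $u+\varepsilon w^\sigma$ is regular on $K$ for (7) when $\sigma$ is small. Its distance from $u$ is $\varepsilon\|w\|$. Hence Lemma 2 holds for (7) in $L^1$.

Divide $[0,1]$ into $p=n+\lfloor\log_2n\rfloor+1$ intervals, numbered from right to left. Let $Q^i$ be the end-point map of the rescaled system on the $i$-th interval, and let $u^i$ be regular for it at all points. Put

$$g_i=Q^i(u^i)\circ\dots\circ Q^p(u^p),\qquad g_{p+1}=\mathrm{id},\qquad h_i(a)=g_i^{-1}\circ Q^i(u^i+\iota a)\circ g_{i+1}.$$

The $h_i$ are sprays, and

$$g_1\circ h_1(c_1a_1)\circ\dots\circ h_p(c_pa_p)=Q^1(u^1+c_1\iota a_1)\circ\dots\circ Q^p(u^p+c_p\iota a_p).$$

The right side is $Q(\alpha(c))$ with $\alpha$ affine, so Lemma 3 gives the assertion.

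*Step 3.* Divide $[0,1]$ into three intervals. Apply Step 1 to the system on the middle interval. Apply Step 2, on $M\times M$, to the product of the system on the first interval and the time-reversed system on the third. The proof of Theorem 3(a) now applies, with the same dimension count. ■

## 5. – Examples.

The first example sharpens the dimension in [8, Proposition K] and shows that the count $k-n=n$ of [11] can fail. The others show where finite dimension itself is lost.

EXAMPLE 1. – Let $M$ be a Carnot group, that is, a simply connected Lie group whose Lie algebra has a grading $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_s$ and is generated by $\mathfrak g_1$. Let $X_1,\dots,X_m$ be a left-invariant basis of $\mathfrak g_1$. *The least dimension of a controlling space is $n+1$ if $n-m=1$, and $n$ in all other cases.*

Let $E(u)$ be the point reached from the identity. By invariance, $V$ is controlling if and only if $E(V)=M$.

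Let $\mathfrak p$ be the space of polynomial maps $\mathbb R^d\to\mathfrak g$ whose $\mathfrak g_k$-component is homogeneous of degree $k$ for each $k$. Under the pointwise bracket it is a finite-dimensional nilpotent Lie algebra, generated by the maps $b\mapsto b_iX_j$. (Producing polynomials in parameters by brackets is a familiar device of ensemble control [7].) Given $\psi\in\mathfrak p$, apply (F2) to these generators on the group $\exp\mathfrak p$. We obtain scalar controls $v_{ij}$ steering the identity to $\exp\psi$. Evaluation at $b$ is a homomorphism, so with $v_i=(v_{i1},\dots,v_{im})$ we get

$$E\Big(\sum_{i=1}^db_iv_i\Big)=\exp\psi(b)\qquad\text{for all }b\in\mathbb R^d.$$

For the upper bounds it therefore suffices to find a surjective $\psi\in\mathfrak p$.

Use $m$ of the variables as linear coordinates on $\mathfrak g_1$. If $q=n-m$ is zero we are done. Otherwise there remain $q$ components, of degrees $d_1,\dots,d_q\ge2$, and we may assume $d_q=2$. If $q\ge2$, take $q$ further variables $(t,z)\in\mathbb R\times\mathbb R^{q-1}$ and the map

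$$(t,z)\longmapsto\big(t^{d_1-1}z_1,\dots,t^{d_{q-1}-1}z_{q-1},\ t^2-|z|^2\big).$$

It takes every value $(0,\dots,0,y_q)$, with $t=0$ or $z=0$. If $(y_1,\dots,y_{q-1})\ne0$, put $z_i=t^{1-d_i}y_i$ for $t>0$. The last component then tends to $-\infty$ as $t\to0$ and to $+\infty$ as $t\to\infty$. So the map is onto, and $d=n$ suffices. If $q=1$, the map $(t,z)\mapsto t^2-z^2$ on $\mathbb R^2$ shows that $d=n+1$ suffices.

The lower bound $n$ always holds. Finally, let $q=1$ and suppose that $V$ is controlling with $\dim V=n$. The $\mathfrak g_1$-component of $\log E(u)$ is $\int_0^1u\,dt$. This linear map sends $V$ onto $\mathbb R^m$, so its kernel is a line $\mathbb Rv$. Since $\log E(tv)=t^2\log E(v)$, at most a half-line of $\mathfrak g_2$ is reached, a contradiction. ■

EXAMPLE 2. – On $\mathbb R^3$ consider

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=\varphi(x_1,x_2)\,u_2,\qquad \varphi=e^{-x_1^2-x_2^2}.\tag{8}$$

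The fields are bounded and analytic. Condition (h₂) holds because $\partial_1\varphi$ and $\partial_1^2\varphi$ have no common zero. By Theorem 3, a space of smooth controls of dimension at most $14$ is controlling. *However, no finite-dimensional space of piecewise analytic controls is controlling.* In particular, none of the Faber–Schauder spaces $U_p$ of [11] is.

Here piecewise analytic means that, on each interval of a finite partition, the control extends analytically to a neighborhood of the closed interval. A finite-dimensional space of such controls has a common partition. On each of its intervals, the functions $u_2$ that do not vanish identically have a bounded number of zeros, by compactness of the unit sphere and Hurwitz's theorem. On an interval where $u_2$ keeps its sign, $x_2$ is monotone, so $x_3$ changes by at most $\int_{\mathbb R}e^{-s^2}ds$. Thus $x_3(1)-x_3(0)$ is bounded on the space.

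Consequently the freedom in [8] to choose the generators in any dense set does not extend to Theorem 3. ■

EXAMPLE 3. – Write $\xi=(x_1,x_2)$ and replace the last equation of (8) by

$$\dot x_3=\sqrt{1+|\xi|^2}+\varphi(\xi)\,u_2.$$

This system satisfies the Carathéodory and growth conditions $(f_1)$-$(f_2)$ of [11], and its control fields satisfy (h₁)-(h₂). *It is globally controllable in time $1$, but no finite-dimensional space $V\subset L^1$ reaches all points from the origin.*

To see the first assertion, take a control that vanishes on $[0,1/2]$ and gives the required displacement of $\xi$. On $[0,1/2]$ insert a fixed planar loop with $\oint\varphi\,dx_2\ne0$, run $k\in\mathbb Z$ times. The contribution of the drift stays bounded, so $x_3(1)$ is unbounded above and below. The controls with the required displacement form an affine space, and by continuity $x_3(1)$ takes every value on it.

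For the second assertion, let $u=Rv$ with $v\in V$, $\|v\|=1$ and $R\ge0$. Put $\xi_v(t)=\int_0^tv$. Starting from the origin,

$$x_3(1)\ge R\int_0^1|\xi_v|\,dt-R\int_0^1e^{-R^2|\xi_v|^2}|v|\,dt.$$

The first integral has a positive minimum on the unit sphere of $V$. The second decreases to $0$ as $R\to\infty$, because $v=0$ a.e. on $\{\xi_v=0\}$. By Dini's theorem this convergence is uniform on the sphere. Hence $x_3(1)\ge0$ for all $R$ beyond some $R_0$, and $x_3(1)\ge-R_0$ on all of $V$.

Boundedness of the drift cannot be dropped from Theorem 4 even when (h₃) holds. With $\dot x_3=|\xi|^4+x_1u_2$ the control fields are left-invariant on the Heisenberg group, and the system is globally controllable by the same loop argument. Yet $x_3(1)\ge cR^4-R^2$ on $V$, for some $c>0$ depending on $V$. ■

EXAMPLE 4. – Let $M\subset\mathbb R^2$ be a bounded domain of infinite inner diameter, such as a spiral strip accumulating on a circle, and let $\dot x=u$. Then (h₂) holds and (h₁) fails. On a finite-dimensional space $V$, the norms $\max_t|\int_0^tu|$ and $\|u\|$ are equivalent. The trajectories with controls in $V$ that remain in $M$ therefore have bounded length. So they cannot reach all of $M$ from any point, and completeness cannot be omitted from Theorem 3. ■
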